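# ON THE LARGEST UNIFORM IMPROVEMENT OVER THE MAXIMUM LIKELIHOOD ESTIMATOR OF A RESTRICTED LOCATION PARAMETER

Claude

*Autonomous unpublished manuscript*

A location parameter $\theta$ is estimated under squared error loss from $X=\theta+Z$, where $Z$ has a known spherically symmetric unimodal density $f(|z|)$ on $\mathbb R^p$. The parameter lies in $mC$, with $C$ a compact convex set having interior points. We determine when the maximum likelihood estimator $\delta_{\rm mle}$ can be improved and, under conditions on $f$, by how much for large $m$. (i) $\delta_{\rm mle}$ is admissible if and only if $p=1$, the density has a bounded support $[-a,a]$ with $tf(t)=(a-t)f(a-t)$, and the length of the parameter interval is a multiple of $a$. (ii) Suppose that the density is everywhere positive, or that $p=1$ and it is not of the exceptional form in (i), and that each coordinate has finite variance $\sigma^2$. Let $\lambda$ be the first Dirichlet eigenvalue of $C$. Then the largest uniform reduction in risk is asymptotic to $4\sigma^4\lambda/m^2$ if and only if $t^4\Pr(|Z|>t)\to0$, and explicit estimators approach this constant. (iii) Under the conditions in (ii), including the tail condition, every density on $C$ with a superharmonic square root is a limit of rescaled priors whose Bayes estimators dominate $\delta_{\rm mle}$.

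*Key words and phrases:* Admissibility, Bayes estimator, convex constraint, Dirichlet eigenvalue, dominance, maximum likelihood estimator, restricted parameter space, second order minimaxity, Student models, symmetric location families.

## 1. Introduction

Let the centre $\theta$ of a spherically symmetric unimodal density be restricted to $\Theta(m)=mC$, where $C\subset\mathbb R^p$ is compact and convex with nonempty interior. The basic case is the interval $[-m,m]$. Whatever the density, the likelihood is maximized by the projection $\delta_{\rm mle}$ of the observation onto $\Theta(m)$. This estimator is generally regarded as inadmissible under squared error loss. See Kale (1970) for the normal case, and Moors (1985) and Charras and van Eeden (1991) for general sufficient conditions. Marchand and Strawderman (2004) and van Eeden (2006) review the subject.

Two lines of work describe better estimators. The first concerns small parameter spaces. For normal models, Marchand and Perron (2001) showed that all Bayes estimators with respect to orthogonally invariant priors dominate $\delta_{\rm mle}$ on a sufficiently small ball. Marchand, Ouassou, Payandeh and Perron (2008), whose paper is our starting point, obtained such results for many symmetric unimodal densities on the line. They also gave conditions $m\le c_\pi$ for individual priors, such as the uniform.

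The second line concerns large parameter spaces. For normal errors with variance $\sigma^2$, the minimax risk on $[-m,m]$ is $\sigma^2-\pi^2\sigma^4/m^2+o(m^{-2})$, and in higher dimensions the constant is given by a Dirichlet eigenvalue (Levit (1980), Berkhin and Levit (1980), Bickel (1981)). Melkman and Ritov (1987) obtained expansions of this type for non-normal errors. These results measure the improvement over $X$. The estimator $\delta_{\rm mle}$ is a harder benchmark, since its risk at an endpoint of a long interval is only about $\sigma^2/2$.

We study the largest amount by which the risk of $\delta_{\rm mle}$ can be lowered at all parameter values at once:
$$\Delta^*(m)=\sup_\delta\ \inf_{\theta\in\Theta(m)}\{R(\theta,\delta_{\rm mle})-R(\theta,\delta)\}.$$
The main findings are as follows.

- (i) For every $p$, $C$, $m$ and spherically symmetric unimodal density, we decide whether $\delta_{\rm mle}$ is admissible (Theorem 1). It is admissible only for a family of univariate densities with bounded support, which we call resonant, and only when the length of the interval is a multiple of the half-width of the support. The triangular density is an example.
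- (ii) For positive densities in any dimension, and for all non-resonant densities on the line, finite variance implies $\liminf m^2\Delta^*(m)\ge4\sigma^4\lambda$. The limit exists and equals $4\sigma^4\lambda$ exactly when $t^4\Pr(|Z|>t)\to0$ (Theorems 2 and 3). In that case $\delta_{\rm mle}$ can be uniformly improved by as much, to this order, as $X$ itself. The boundary of $C$ need not be smooth.
- (iii) For regularly varying tails of index below 4, $\Delta^*(m)$ has order $m^2\Pr(|Z|>m)$ (Theorem 3). For Lipschitz resonant densities on $[-a,a]$ and $\Theta(m)=[-m,m]$, it has order $\operatorname{dist}(2m/a,\mathbb Z)^2/m^2$ (Theorem 4).
- (iv) Under the conditions in (ii), including the tail condition, there are Bayes estimators that dominate $\delta_{\rm mle}$ and are second order minimax. Moreover, dominating Bayes estimators can be found whose rescaled priors approach any given density with a superharmonic square root, including the uniform (Theorem 5).

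The priors in (iv) solve a convex minimization problem and are not given in closed form. Results (ii) and (iv) do not cover densities with bounded support when $p\ge2$.

In the interior of $\Theta(m)$ we use the correction of Levit and Bickel. Applied alone to $\delta_{\rm mle}$, it gains order $m^{-2}$ in the interior but loses order $m^{-1}$ at the boundary. The main technical step, Lemma 2, is a second correction that removes this loss at no cost to the leading constant. Moving boundary estimates inward goes back to Charras and van Eeden (1991), and local perturbations near the boundary were used by Shao and Strawderman (1996) for a positive normal mean. The resonant densities show that a correction of the required kind does not always exist.

Section 2 collects definitions and lemmas. Section 3 contains the admissibility criterion and the evaluation of $\Delta^*(m)$, and Section 4 treats Bayes estimators. Three longer proofs are in the Appendix.

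## 2. Definitions and technical lemmas

Throughout,
$$(2.1)\qquad X=\theta+Z,\qquad Z\text{ has density }f(|z|)\text{ on }\mathbb R^p,\qquad\theta\in\Theta(m)=mC,$$
with $f$ known and nonincreasing on $(0,\infty)$. Translating and rescaling $C$, we assume $B(0,\rho)\subset C\subset B(0,1)$ for some $\rho>0$, where $B$ denotes a closed ball. Put
$$a=\sup\{t:f(t)>0\}\in(0,\infty],\qquad Q(t)=\Pr(|Z|>t),\qquad\sigma^2=EZ_1^2,$$
and take $f(a)=0$ when $a<\infty$.

We write $P(x)=\delta_{\rm mle}(x)$ for the projection of $x$ onto $\Theta(m)$. If the likelihood has several maximizers, this is the one meant. Both $P$ and $x\mapsto x-P(x)$ are 1-Lipschitz. For $\delta=P+g$ with $g$ square integrable,
$$(2.2)\qquad\Delta(\theta,\delta):=R(\theta,\delta_{\rm mle})-R(\theta,\delta)=2L_g(\theta)-E_\theta|g(X)|^2,$$
where $L_g(\theta)=E_\theta[g(X)\cdot(\theta-P(X))]$.

**DEFINITION 1.** The density is *resonant* if $p=1$, $a<\infty$, and
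$$tf(t)=(a-t)f(a-t)\quad\text{for almost all }t\in(0,a).$$
*Condition (A)* holds if either $a=\infty$, or $p=1$ and the density is not resonant.

All the models $e^{-h(x-\theta)}$ of Marchand *et al.* (2008) satisfy (A).

Define the depth $\beta(x)$ as $\operatorname{dist}(x,\partial\Theta(m))$ for $x\in\Theta(m)$, and as $-|x-P(x)|$ otherwise. It is concave and 1-Lipschitz. At almost every $x\in\Theta(m)$ we have $\nabla\beta(x)=-n$, where $n$ is the outer unit normal at the boundary point nearest to $x$. Every supporting hyperplane is at distance at least $\beta(\theta)$ from $\theta\in\Theta(m)$. Hence
$$(2.3)\qquad W(x,\theta):=(x-P(x))\cdot(P(x)-\theta)\ \ge\ \beta(\theta)\,|x-P(x)|\ \ge\ 0 .$$

Let $H_0^1$ be the usual Sobolev space on the interior of $C$, with functions extended by zero, and let
$$\lambda=\min\Big\{\int|\nabla u|^2:\ u\in H_0^1,\ \int u^2=1\Big\}.$$
The nonnegative minimizer $u_1$ is unique and continuous. It vanishes on $\partial C$, and inside $C$ it is smooth and positive with $-\nabla^2u_1=\lambda u_1$.

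For a prior $\mu$ on $\Theta(m)$ with posterior mean $\delta_\mu$, put
$$J(\mu)=\sup_\delta\int\Delta(\theta,\delta)\,d\mu(\theta)=E|\delta_\mu(X)-P(X)|^2,$$
the expectation being under the marginal law of $X$. The first lemma is a standard application of the minimax theorem; see Kempthorne (1988) for this way of obtaining dominating Bayes procedures.

**LEMMA 1.** *For every continuous $v$ on $\Theta(m)$,*
$$\max_\delta\ \inf_\theta\{\Delta(\theta,\delta)-v(\theta)\}=\min_\mu\Big\{J(\mu)-\int v\,d\mu\Big\},$$
*and the maximum is attained by a Bayes estimator for a minimizing prior. In particular, $\Delta^*(m)=\min_\mu J(\mu)$.*

**PROOF.** Projecting an estimator onto $\Theta(m)$ does not increase its loss. The estimators with values in $\Theta(m)$ form a convex, weak-star compact subset of $L^\infty$, and the priors form a convex, weakly compact set. The payoff $\int\{\Delta(\theta,\delta)-v(\theta)\}\,d\mu$ is concave and upper semicontinuous in $\delta$. It is affine and continuous in $\mu$, because continuity of translation in $L^1$ makes the risk functions continuous. Sion's (1958) theorem gives a saddle point, which has the stated properties. ∎

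**LEMMA 2.** *Assume (A) and $E|Z|<\infty$. Let $m_0=1$ if $a=\infty$, and $m_0=5a$ otherwise. There are a constant $A$ and a bounded function $G$, vanishing on $(-\infty,0]$ and tending to 0 at infinity, neither depending on $m$, such that the field*
$$(2.4)\qquad\Gamma(x)=A\{P(x)-x\}+G(\beta(x))\,\nabla\beta(x)$$
*has the following properties:*

- (a) *$L_\Gamma(\theta)\ge E_\theta|X-P(X)|$ for all $m\ge m_0$ and $\theta\in\Theta(m)$;*
- (b) *for every $T>0$, $\ \inf\{L_\Gamma(\theta):m\ge m_0,\ 0\le\beta(\theta)\le T\}>0$.*

*When $a=\infty$, $G$ is a positive multiple of $-1_{(0,1)}+2\cdot1_{(H-1,H)}$ for some $H\ge3$.*

**PROOF.** See Appendix.

Let $\mathcal U$ be the set of Lipschitz functions $u\ge0$ on $\mathbb R^p$ that vanish outside $C$, are $C^1$ on $\{u>0\}$, and satisfy $\int u^2=1$ and $\operatorname{vol}\{0<u\le s\}=O(s)$. This set is dense among the nonnegative $u\in H^1_0$ with $\int u^2=1$. Indeed, one approximates by a smooth $v\ge0$ with compact support and normalizes $(v-t)_+$, with $t$ a small regular value of $v$.

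**LEMMA 3.**

- (a) *For every model (2.1) and every $m$, $\ \Delta^*(m)\le4E\min(m^2,\lambda|Z|^4/m^2)$.*
- (b) *Let $u\in\mathcal U$, and let $\mu_m$ be the prior under which $\theta/m$ has density $u^2$. If $t^4Q(t)\to0$, then*
$$m^2J(\mu_m)\le m^2E|\delta_{\mu_m}(X)-X|^2\le4\sigma^4\int|\nabla u|^2+o(1).$$
*If $t^4Q(t)$ is only bounded, then $m^2J(\mu_m)$ stays bounded as $m\to\infty$.*

**PROOF.** See Appendix.

## 3. General dominance results

We first decide when any improvement is possible. No moment condition is needed.

**THEOREM 1.** *For model (2.1) and any $m>0$, the following are equivalent:*

- (a) *$\delta_{\rm mle}$ is admissible;*
- (b) *$\Delta^*(m)=0$;*
- (c) *$\delta_{\rm mle}$ is Bayes for some prior;*
- (d) *$p=1$, the density is resonant, and the length of $\Theta(m)$ is an integer multiple of $a$.*

*In all other cases, a Bayes estimator lowers the risk of $\delta_{\rm mle}$ by at least $\Delta^*(m)>0$ at every $\theta\in\Theta(m)$.*

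**PROOF.** Clearly (a) implies (b). Lemma 1 shows that (b) implies (c), and it gives the last assertion once the equivalence is proved.

*(d) implies (a).* Take $a=1$, $\Theta(m)=[0,N]$, and the uniform prior on $\{0,1,\dots,N\}$. At $x=j+t$, with $0\le j<N$ and $0<t<1$, the posterior weights of $j$ and $j+1$ are proportional to $f(t)$ and $f(1-t)$. By resonance they are $1-t$ and $t$ for almost all $t$, so the posterior mean is $x$. It is 0 on $(-1,0)$ and $N$ on $(N,N+1)$. Thus $\delta_{\rm mle}$ is the Bayes estimator, unique almost everywhere on $(-1,N+1)$. This interval carries the law of $X$ for every $\theta$, so $\delta_{\rm mle}$ is admissible.

*(c) implies (d).* Let $\delta_{\rm mle}$ be Bayes for $\mu$, and let $S$ be the support of $\mu$. Then
$$(3.1)\qquad\int(\theta-P(x))f(|x-\theta|)\,d\mu(\theta)=0\quad\text{for almost all }x.$$
Take the inner product with $x-P(x)$. Since $W$ is continuous and nonnegative,
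$$(3.2)\qquad W(x,\theta)=0\quad\text{whenever }\theta\in S,\ |x-\theta|<a.$$
If $a=\infty$, a point of $S$ would lie on every supporting hyperplane, which is impossible. So $a<\infty$, and we rescale to $a=1$.

*Step 1: every boundary point $y$ is at distance less than 1 from $S$.* Let $F(z)=\int_{|z|}^\infty tf(t)\,dt$. This function is integrable and has weak gradient $-zf(|z|)$. By (3.1), $F*\mu$ has zero gradient in the interior of $\Theta(m)$, so it equals a constant almost everywhere there. The constant is positive, because $F*\mu>0$ near $S$. If $\operatorname{dist}(y,S)\ge1$, then $F*\mu$ would be continuous near $y$ and zero at $y$, a contradiction.

*Step 2: if $y$ is an extreme point, then $y$ is the only point of $S$ at distance less than 1 from $y$.* Suppose that $\theta\in S$ and $0<|y-\theta|<1$. For small $\varepsilon>0$, the point $x=y+\varepsilon(y-\theta)$ is outside $\Theta(m)$ and satisfies $|x-\theta|<1$. Put $n=x-P(x)\ne0$. By (3.2), $n\cdot(y-\theta)\le n\cdot(P(x)-\theta)=0$, so $n\cdot(x-\theta)\le0$. But $n\cdot(x-\theta)=|n|^2+W(x,\theta)>0$. This contradiction and Step 1 prove the claim.

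Thus extreme points are atoms of $\mu$ and are at least 1 apart. In particular, $\Theta(m)$ is a polytope.

*Step 3: $p=1$.* Suppose $p\ge2$. Take a vertex $v$ and a facet containing it, with outer unit normal $n$. Consider $x=y+sn$, with $y$ in the relative interior of the facet, $|y-v|<1/4$ and $0.9<s<0.95$. These points form a set of positive measure on which $P(x)=y$ and $|x-v|<1$.

By (3.2), any $\theta\in S$ with $|x-\theta|<1$ lies in the hyperplane of the facet. Hence $|y-\theta|^2<1-0.81$, so $|\theta-v|<1$ and $\theta=v$. The posterior mean is therefore $v\ne y$, contrary to (3.1).

*Step 4: resonance.* Write $\Theta(m)=[0,N]$, with $N>0$ real, and put $k(t)=tf(t)$. Since $k(t)\le\int_0^tf$, we have $k(0+)=0$. For almost all $x\in(0,N)$, (3.1) reads
$$(3.3)\qquad\int_{\theta>x}k(\theta-x)\,d\mu(\theta)=\int_{\theta<x}k(x-\theta)\,d\mu(\theta).$$
Suppose that $j<N$ is an integer and that the restriction of $\mu$ to $[0,j+1)$ consists of positive atoms at $0,\dots,j$. This holds for $j=0$ by Step 2. Step 2 applied at the endpoint $N$ gives $j+1\le N$.

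We claim that $\mu((j+1,j+2))=0$. This is trivial if $N=j+1$. Otherwise let $x\downarrow j+1$ through points where (3.3) holds. The right side is at most $\sup_{t\le x-j-1}k(t)$, which tends to 0. The left side is at least $\int_{(x,j+2)}(\theta-x)f(\theta-j-1)\,d\mu$, which increases to $\int_{(j+1,j+2)}k(\theta-j-1)\,d\mu$. As $k>0$ on $(0,1)$, the claim follows.

On $(j,j+1)$, equation (3.3) now becomes
$$\mu\{j+1\}\,k(j+1-x)=\mu\{j\}\,k(x-j).$$
Integration gives $\mu\{j+1\}=\mu\{j\}$, so the density is resonant. The induction continues unless $j+1=N$. It must stop, so $N$ is an integer. ∎

**Example 1.** The triangular density $f(t)=(1-t)_+$ is resonant. So are the densities proportional on $(0,1)$ to $\sin(\pi t)/t$, and to $t^{-\alpha}(1-t)^{1-\alpha}$ with $0<\alpha<1$. For each of them, $\delta_{\rm mle}$ is admissible on $[-m,m]$ exactly when $2m$ is an integer. In the triangular case, the Bayes property is the familiar fact that linear interpolation reproduces linear functions. The uniform density is not resonant.

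We next construct explicit improvements.

**THEOREM 2.** *Assume (A) and $\sigma^2<\infty$. Let $\gamma$ be a $C^1$ vector field on a neighbourhood of $C$, put $K=1+\max_C|\gamma|$, and let*
$$(3.4)\qquad\delta_m(x)=P(x)+\frac1m\Big\{\gamma\Big(\frac{P(x)}m\Big)+K\,\Gamma(x)\Big\},$$
*with $\Gamma$ as in Lemma 2. Then, uniformly in $\theta\in\Theta(m)$ as $m\to\infty$,*
$$(3.5)\qquad m^2\Delta(\theta,\delta_m)\ge-2\sigma^2\operatorname{div}\gamma(\theta/m)-|\gamma(\theta/m)|^2-o(1).$$
*For $\gamma(y)=2\sigma^2\nabla_y\log u_1(y/(1+\eta))$ with $\eta>0$, the right side equals $4\sigma^4\lambda/(1+\eta)^2-o(1)$.*

**PROOF.** Put $y=\theta/m$ and $Y=P(X)-\theta$. Then $|Y|\le|Z|$ and $EY=-E\{X-P(X)\}$. Write
$$\gamma(P(X)/m)=\gamma(y)+m^{-1}MY,\qquad M=\int_0^1D\gamma(y+sY/m)\,ds.$$
By (2.2),
$$(3.6)\qquad m^2\Delta(\theta,\delta_m)=2m\big[KL_\Gamma(\theta)+\gamma(y)\cdot E\{X-P(X)\}\big]-r_m(\theta),$$
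where $r_m(\theta)=2E[Y\cdot MY]+E|\gamma(P(X)/m)+K\Gamma(X)|^2$. By Lemma 2(a), the square bracket is at least $L_\Gamma(\theta)\ge0$. Since $|\Gamma(X)|\le A|Z|+\sup|G|$, the integrands in $r_m$ are bounded by a fixed multiple of $1+|Z|^2$.

It suffices to prove (3.5) along sequences $m_j\to\infty$, $\theta_j\in\Theta(m_j)$, for which $\beta(\theta_j)$ is bounded or tends to infinity. In the first case, (3.6) tends to $+\infty$ by Lemma 2(b).

In the second case, fix a value of $Z$. Then $Y=Z$ eventually, and $\Gamma(X)$, $M-D\gamma(y_j)$ and $\gamma(P(X)/m_j)-\gamma(y_j)$ all tend to 0. Dominated convergence gives
$$r_{m_j}(\theta_j)-2\sigma^2\operatorname{div}\gamma(y_j)-|\gamma(y_j)|^2\to0 .$$
This proves (3.5).

Finally, $u(y)=u_1(y/(1+\eta))$ is smooth and positive near $C$. For $\gamma=2\sigma^2\nabla u/u$ we have $-2\sigma^2\operatorname{div}\gamma-|\gamma|^2=-4\sigma^4\nabla^2u/u=4\sigma^4\lambda/(1+\eta)^2$. ∎

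**Example 2 (The interval).** For $C=[-1,1]$ we have $\lambda=\pi^2/4$. With $m'=(1+\eta)m$, the estimator is
$$\delta_m=\delta_{\rm mle}-\frac{\pi\sigma^2}{m'}\tan\Big(\frac{\pi\,\delta_{\rm mle}}{2m'}\Big)+\frac Km\,\Gamma .$$
Under the assumptions of Theorem 2, it lowers the risk by at least $(\pi^2\sigma^4-o(1))/m'^2$ everywhere on $[-m,m]$. Without the last term, (3.6) shows that the risk at $\pm m$ would rise by order $1/m$. Projecting $\delta_m$ onto $[-m,m]$ preserves the improvement.

**Remark 1.** If $a=\infty$ and $\sigma^2<\infty$, the same field gives an improvement for every $m\ge1$. For $g=\varepsilon(\Gamma-P/m)/m$, Lemma 2(a) and (2.2) yield
$$m^2\Delta(\theta,P+g)\ge2\varepsilon E|Y|^2-\varepsilon^2E(1+|\Gamma(X)|)^2 .$$
The set $\Theta(m)$ contains a ball of radius $\rho/2$ within distance 1 of $\theta$, so $E|Y|^2$ is bounded below. A small fixed $\varepsilon$ therefore makes the right side at least a positive constant.

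We now show when the constant in Theorem 2 is the best possible. The notation $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $f$ and $C$.

**THEOREM 3.**

- (a) *Assume (A) and $\sigma^2<\infty$. Then $\liminf_{m\to\infty}m^2\Delta^*(m)\ge4\sigma^4\lambda$, and*
$$\lim_{m\to\infty}m^2\Delta^*(m)=4\sigma^4\lambda\quad\Longleftrightarrow\quad\lim_{t\to\infty}t^4Q(t)=0 .$$
- (b) *If $Q$ is regularly varying with index $-\nu$, where $0<\nu<4$, then $\Delta^*(m)\asymp m^2Q(m)$ for large $m$.*

**PROOF.** The first assertion in (a) follows from Theorem 2. If $t^4Q(t)\to0$, the matching upper bound follows from Lemma 1, Lemma 3(b) and the density of $\mathcal U$.

In the remaining cases $a=\infty$, and we exploit distant observations. Put $r=8/\rho$ and $t=(r-1)m$, so that $2t\ge(r+1)m$. Let
$$n(x)=\frac{x-P(x)}{|x-P(x)|},\qquad g_2(x)=-\varepsilon m\,n(x)\,1\{|x|>rm\},\qquad\varepsilon=\frac{\rho\,Q(2t)}{4Q(t)} .$$
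Then $E_\theta|g_2|^2\le\varepsilon^2m^2Q(t)$, and $n(X)\cdot(P(X)-\theta)\ge0$ by (2.3). On $\{|Z|>2t\}$ we have $|X|>rm$ and $\big|n(X)-Z/|Z|\big|\le4m/|Z|\le\rho/2$. Since $n(X)\cdot P(X)\ge\rho m$, on this event
$$n(X)\cdot(P(X)-\theta)\ge\rho m/2-\theta\cdot Z/|Z| .$$
The last term integrates to zero by symmetry, so $L_{g_2}(\theta)\ge\varepsilon\rho m^2Q(2t)/2$. Consequently
$$(3.7)\qquad2L_{g_2}(\theta)-2E_\theta|g_2|^2\ \ge\ s(m):=\frac{\rho^2m^2Q(2t)^2}{8Q(t)} .$$
In particular $\Delta^*(m)\ge s(m)$. This is the lower bound in (b). The upper bound follows from Lemma 3(a) and Karamata's theorem.

To finish (a), let $g_1=\delta_m-P$, with the special choice of $\gamma$ in Theorem 2. Uniformly in $\theta$,
$$2E_\theta[g_1\cdot g_2]\le E_\theta|g_2|^2+E_\theta\big[|g_1|^2\,1\{|Z|>t\}\big]=E_\theta|g_2|^2+o(m^{-2}).$$
Applying (2.2) and (3.7) to $P+g_1+g_2$ gives
$$(3.8)\qquad m^2\Delta^*(m)\ge4\sigma^4\lambda(1+\eta)^{-2}+m^2s(m)-o(1).$$
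Suppose that $m^2\Delta^*(m)\to4\sigma^4\lambda$. As $\eta$ is arbitrary, $m^2s(m)\to0$. With $w(t)=t^4Q(t)$, this says that $w(2t)^2/w(t)\to0$. Given $\zeta>0$, the finite numbers $w_j=\sup\{w(t):2^j\le t\le2^{j+1}\}$ then satisfy $w_{j+1}\le(\zeta w_j)^{1/2}$ for all large $j$. Hence $\limsup w_j\le\zeta$, and $w(t)\to0$. ∎

**Example 3 (Normal, Laplace, Student and Cauchy distributions).** On $[-m,m]$, we obtain $\Delta^*(m)\sim\pi^2\sigma^4/m^2$ for the normal, Laplace, logistic, hyperbolic secant and uniform densities. For normal errors on a ball of radius $m$, the constant is $4\sigma^4j^2$, where $j$ is the first positive zero of the Bessel function $J_{p/2-1}$.

For the standard $p$-variate Student density with $\nu$ degrees of freedom, and any $C$,
$$\Delta^*(m)\sim\frac{4\lambda\nu^2}{(\nu-2)^2m^2}\quad(\nu>4),\qquad\Delta^*(m)\asymp m^{2-\nu}\quad(0<\nu\le4).$$
The case $\nu=4$ uses the last assertion of Lemma 3(b). In that case (3.8) shows that $\liminf m^2\Delta^*(m)$ strictly exceeds $4\sigma^4\lambda$. For the Cauchy density, $\Delta^*(m)$ grows linearly in $m$.

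For resonant densities, $m^2\Delta^*(m)$ returns to zero periodically.

**THEOREM 4.** *Let $\Theta(m)=[-m,m]$, and let $f$ be resonant and Lipschitz on $(0,\infty)$. Then, for $m\ge a$,*
$$c\,\frac{\operatorname{dist}(2m/a,\mathbb Z)^2}{m^2}\le\Delta^*(m)\le c'\,\frac{\operatorname{dist}(2m/a,\mathbb Z)^2}{m^2},$$
*where $c,c'>0$ depend only on $f$.*

**PROOF.** See Appendix.

## 4. Bayesian dominance results

We now describe priors that lead to dominance when $m$ is large. For a continuous $V$ on $C$, let
$$e(V)=\min\Big\{4\sigma^4\int|\nabla u|^2-\int Vu^2:\ u\in H_0^1,\ \int u^2=1\Big\}.$$
We use two standard facts.

First, this problem has a unique nonnegative minimizer $u_V$. Any positive eigenfunction in $H^1_0$ of $-4\sigma^4\nabla^2-V$ is a multiple of $u_V$ and has eigenvalue $e(V)$.

The second is the variational description of Fisher information (Huber (1964), for $p=1$). For a probability measure $\xi$ on $C$, the supremum over $C^1$ fields on $\mathbb R^p$
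$$(4.1)\qquad\sup_\gamma\int\{-2\sigma^2\operatorname{div}\gamma-|\gamma|^2\}\,d\xi$$
is finite only if $\xi$ has a density $u^2$ with $u\ge0$ in $H^1(\mathbb R^p)$, and it then equals $4\sigma^4\int|\nabla u|^2$. Since $C$ is convex, such a $u$ belongs to $H_0^1$.

**LEMMA 4.** *Assume (A) and $t^4Q(t)\to0$. Let $\mu_m$ minimize $m^2J(\mu)-\int V(\theta/m)\,d\mu$, and let $e_m$ be the minimum. Then $e_m\to e(V)$, and the law of $\theta/m$ under $\mu_m$ converges weakly to the law with density $u_V^2$.*

**PROOF.** Lemma 3(b) and the density of $\mathcal U$ give $\limsup e_m\le e(V)$. Take any sequence $m\to\infty$ along which the laws of $\theta/m$ converge, to $\xi$ say. Integrating (3.5) with respect to $\mu_m$ shows that, along this sequence and for every $\gamma$,
$$\int\{-2\sigma^2\operatorname{div}\gamma-|\gamma|^2-V\}\,d\xi\le\liminf e_m\le e(V).$$
By (4.1), $\xi$ has a density $u^2$ with $u\in H_0^1$, and
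$$e(V)\le4\sigma^4\int|\nabla u|^2-\int Vu^2\le\liminf e_m\le e(V).$$
Hence $u=u_V$ and $e_m\to e(V)$ along the sequence. Weak compactness completes the proof. ∎

**THEOREM 5.** *Assume (A) and $t^4Q(t)\to0$.*

- (a) *Let $\delta_m^*$ be a Bayes estimator attaining $\Delta^*(m)$, as in Lemma 1. It dominates $\delta_{\rm mle}$ for every $m$. As $m\to\infty$, its maximum risk and the minimax risk both equal*
$$p\sigma^2-4\sigma^4\lambda/m^2+o(m^{-2}),$$
*and under its prior the law of $\theta/m$ converges weakly to the law with density $u_1^2$.*
- (b) *Let $w\ge0$ be superharmonic in the interior of $C$, with $\int_C w^2=1$. There are priors $\mu_m$ on $\Theta(m)$, under which the law of $\theta/m$ converges weakly to the law with density $w^2$, such that for all large $m$ a Bayes estimator for $\mu_m$ has strictly smaller risk than $\delta_{\rm mle}$ at every $\theta\in\Theta(m)$.*

*If $a=\infty$, these Bayes estimators are unique, and hence admissible.*

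**PROOF.** (a) Dominance follows from Theorem 1, and convergence of the priors from Lemma 4 with $V=0$. Since $R(\theta,\delta_{\rm mle})\le p\sigma^2$, the maximum risk of $\delta_m^*$ is at most $p\sigma^2-\Delta^*(m)$, which Theorem 3 evaluates. The Bayes risk of any prior $\mu$ is $p\sigma^2-E|\delta_\mu(X)-X|^2$. Lemma 3(b) therefore gives the matching lower bound for the minimax risk.

(b) By a diagonal argument, the set of limit laws for which the conclusion holds is weakly closed. We may therefore replace $w$ by normalized approximations in $L^2(C)$. Dilating about 0 and then mollifying, we may assume that $w$ is smooth, positive and superharmonic on a neighbourhood of $C$.

Choose a smooth, concave, nondecreasing $\Phi$ with $\Phi(t)=t$ for $t\le1/2$ and $\Phi(t)=1$ for $t\ge3/2$. The map $(b,c)\mapsto b\,\Phi(c/b)$ is concave and nondecreasing in both positive variables. Thus
$$w_n=w\,\Phi(nu_1/w)$$
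is smooth, positive and superharmonic inside $C$. It equals $nu_1$ near $\partial C$, so it belongs to $H_0^1$. Also $w_n\to w$ in $L^2$, so it suffices to treat the normalized $w_n$.

The function $V=-4\sigma^4\nabla^2w_n/w_n$ is nonnegative and is constant near $\partial C$, so it extends continuously to $C$. By construction, $e(V)=0$ and $u_V$ is proportional to $w_n$. For $0<\eta<1$, put $V_\eta=(1-\eta)V$. Then
$$e(V_\eta)\ge(1-\eta)e(V)+4\eta\sigma^4\lambda>0 .$$
Apply Lemma 1 with $v(\theta)=m^{-2}V_\eta(\theta/m)$, and Lemma 4 with $V_\eta$. The resulting Bayes estimators satisfy
$$m^2\Delta(\theta,\delta)\ge V_\eta(\theta/m)+e_m>0$$
for all $\theta$ when $m$ is large, and their rescaled priors converge to $u_{V_\eta}^2$.

As $\eta\to0$, the functions $u_{V_\eta}$ are bounded in $H_0^1$ and form a minimizing family for $e(V)$. They therefore converge in $L^2$ to $u_V$. One more use of weak closedness finishes the proof. ∎

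**Example 4 (Uniform and other limiting priors).** Taking $w$ constant shows that the uniform distribution on $C$ is a limit of rescaled priors that yield dominance. On an interval, part (b) applies to every density with a concave square root. The condition on $w$ is analogous to Stein's (1981) superharmonicity condition for dominating $X$ in the unrestricted normal model.

## Appendix

**PROOF OF LEMMA 2.** For any field of the form (2.4),
$$L_\Gamma(\theta)=A\,E_\theta W(X,\theta)+I(\theta),\qquad I(\theta)=E_\theta[G(\beta(X))\,\nabla\beta(X)\cdot(\theta-X)].$$
Write $\tau=\beta(\theta)$. It suffices to prove (b), and to prove (a) for $\tau$ above some fixed threshold. Indeed, $E_\theta|X-P(X)|\le E|Z|$, so multiplying $\Gamma$ by a large constant then gives (a) for all $\theta$.

*Case I: $a=\infty$.* Put $c_0=(\rho/8)f(1)\operatorname{vol}B(0,\rho/8)$. Choose $H\ge3$ with
$$E\big[(1+|Z|)\,1\{|Z|\ge H-2\}\big]\le c_0/8 .$$
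Let $G=-1_{(0,1)}+2\cdot1_{(H-1,H)}$, $\tau_0=2pH$ and $\varepsilon=\min(1/4,c_0/8)$. The constant $A\ge1$ is chosen below.

(i) Suppose $\tau\ge\tau_0$. For a unit vector $\omega$, the function $b(r)=\beta(\theta+r\omega)$ is concave, starts at $\tau>H$, and tends to $-\infty$. For each $s\in[0,H]$ there is thus a unique $r_s>0$ with $b(r_s)=s$. The radius $r_s$ decreases in $s$, and concavity gives $r_s\ge(1-s/\tau)r_0$.

Since $\nabla\beta(x)\cdot(\theta-x)=-rb'(r)$ almost everywhere, polar coordinates about $\theta$ give
$$I(\theta)=\int_{|\omega|=1}\int_0^HG(s)\,r_s^p\,f(r_s)\,ds\,d\omega .$$
For $s\in(0,1)$ and $s'=s+H-1$, we have $f(r_{s'})\ge f(r_s)$ and $r_{s'}^p\ge(1-H/\tau)^pr_0^p\ge r_s^p/2$. Hence $I(\theta)\ge0$. By (2.3), and because $\Theta(m)$ lies in a half-space whose boundary is at distance $\tau$ from $\theta$,
$$L_\Gamma(\theta)\ge A\tau\,E_\theta|X-P(X)|\ge E_\theta|X-P(X)|\ge E(Z_1-\tau)_+>0 .$$
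This proves (a) and (b) for $\tau\ge\tau_0$.

For $\tau<\tau_0$, let $D^*$ be the maximum of $n\cdot(y-\theta)$ over boundary points $y$ with $|y-\theta|\le\tau_0$ and outer unit normals $n$ at $y$. Taking for $y$ a nearest boundary point shows that $D^*\ge\tau$.

(ii) Suppose $\tau<\tau_0$ and $D^*<\varepsilon$, so that $\tau<1/4$. For almost every $x\in\Theta(m)$, let $y$ be the nearest boundary point, $n$ its normal, and $D(x)=n\cdot(y-\theta)\ge0$. Then $\nabla\beta(x)\cdot(\theta-x)=D(x)-\beta(x)$. With $\beta$ and $D$ evaluated at $X$,
$$I(\theta)\ge E[\beta\,1_{(0,1)}(\beta)]-E[D\,1_{(0,1)}(\beta)]-2E[\beta\,1_{(H-1,H)}(\beta)].$$
We bound the three terms in turn.

- By concavity, $x_0=(1-\frac1{4m})\theta$ has depth at least $\rho/4$. On $B(x_0,\rho/8)$, the depth lies in $[\rho/8,1)$ and the distance to $\theta$ is less than 1. The first term is therefore at least $c_0$.
- When $0<\beta<1$, we have $D\le|y-\theta|\le1+|Z|$. If also $|Z|\le\tau_0-1$, then $D<\varepsilon$. The second term is at most $\varepsilon+c_0/8\le c_0/4$.
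- Since $\beta\le1+|Z|$, the third term, including its factor 2, is at most $c_0/4$.

Thus $L_\Gamma(\theta)\ge I(\theta)\ge c_0/2$.

(iii) Suppose $\tau<\tau_0$ and $D^*\ge\varepsilon$, with the maximum attained at $(y,n)$. Then $P(y+n)=y$ and $W(y+n,\theta)\ge\varepsilon$. Put $r=\varepsilon/(2\tau_0+4)$. The Lipschitz properties of $P$ and $x-P(x)$ give
$$W(x,\theta)\ge\varepsilon-r(\tau_0+2)=\varepsilon/2\quad\text{on }B(y+n,r).$$
Hence $E_\theta W\ge c_1:=(\varepsilon/2)f(\tau_0+2)\operatorname{vol}B(0,r)>0$. Since $|I(\theta)|\le2E|Z|$, any $A\ge(2E|Z|+c_0/2)/c_1$ gives $L_\Gamma(\theta)\ge c_0/2$. This completes Case I.

*Case II: $p=1$, $a<\infty$, and the density is not resonant.* Rescale to $a=1$. Here $C$ is an interval, which we take to be $[-1,1]$. Let $k(t)=tf(t)$, so that $0\le k\le1/2$ and $k(0+)=0$. For bounded $G$, the function
$$\ell_G(\tau)=\int_0^\infty G(s)(\tau-s)f(|\tau-s|)\,ds$$
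is continuous on $[0,\infty)$. We build $G$ from three pieces.

First let $G_0(s)=k(1-s)-k(s)$ on $(0,1)$, and $G_0=0$ elsewhere. By non-resonance,
$$\ell_{G_0}(0)=\ell_{G_0}(1)=q:=\tfrac12\int_0^1G_0^2>0 .$$
Moreover $|\ell_{G_0}(\tau)|\le f(\tau-1)$ for $\tau>1$. Choose $\varepsilon\in(0,1/2)$ with $\ell_{G_0}\ge q/2$ on $[1,1+2\varepsilon]$.

Next choose $h\in(0,\varepsilon)$ with $\sup_{t\le h}k(t)\le\varepsilon q/4$, and let $G_1=(\varepsilon h)^{-1}1_{(1,1+h)}$. Then $\ell_{G_1}(0)=0$, and $\ell_{G_1}\ge-q/4$ on $[1,\infty)$. For $\tau\ge1+2\varepsilon$ and $1<s<1+h$, we have $(\tau-s)f(\tau-s)\ge\varepsilon f(\tau-1)$, so $\ell_{G_1}(\tau)\ge f(\tau-1)$. Thus $\ell_{G_0+G_1}$ is positive at 0 and nonnegative on $[1,\infty)$.

Finally let $G_2(s)=\eta e^{-s}$ for $s>0$. For $\tau\ge1$,
$$\ell_{G_2}(\tau)=2\eta e^{-\tau}\int_0^1k(t)\sinh t\,dt>0 .$$
For small $\eta>0$, the function $G=G_0+G_1+G_2$ therefore has $\ell_G>0$ on $\{0\}\cup[1,\infty)$.

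The set $\{\ell_G\le0\}$ is a compact subset of $(0,1)$, on which $\tau E(Z-\tau)_+$ is bounded away from zero. For large $A$, then,
$$\ell_G(\tau)+A\tau E(Z-\tau)_+>0\quad\text{for all }\tau\ge0 .$$
Let $m\ge5$. If $|\theta|\ge1$, then $X$ has the sign of $\theta$, and the last expression equals $L_\Gamma(\theta)$. If $|\theta|<1$, then $|X|<2$, where $\Gamma(x)=-\eta\operatorname{sgn}(x)e^{|x|-m}$ decreases at rate at least $\eta e^{-m}$. In this case $L_\Gamma(\theta)\ge\eta e^{-m}\sigma^2\ge\eta e^{-\tau-1}\sigma^2$. This proves (b). Part (a) holds for $\tau\ge1$, because then $X=P(X)$. ∎

**PROOF OF LEMMA 3.** A posterior mean $\delta$ lies in $\Theta(m)$. Therefore $|\delta-P(X)|\le\min(2m,|\delta-X|)$.

(a) Take the prior density $\psi(\theta)=m^{-p}u_1(\theta/m)^2$. By Jensen's inequality, $J$ can only increase if the unordered pair $\{Z,-Z\}$ is also observed. Given the pair $\{z,-z\}$, put $\psi_\pm(x)=\psi(x\pm z)$. The posterior mean $\delta_z$ satisfies
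$$E|\delta_z(X)-X|^2=|z|^2\int\frac{(\psi_+-\psi_-)^2}{2(\psi_++\psi_-)}\le|z|^2\int\big(\sqrt{\psi_+}-\sqrt{\psi_-}\big)^2\le\frac{4\lambda|z|^4}{m^2}.$$
Take the minimum with $4m^2$, average over $z$, and apply Lemma 1.

(b) Put $\varepsilon=1/m$ and $\psi=u^2$, and let $\kappa$ be a Lipschitz constant for $u$. Then
$$E|\delta_{\mu_m}(X)-X|^2=\int\frac{|N(x)|^2}{M(x)}\,dx,\qquad M(x)=E\psi(x-\varepsilon Z),\quad N(x)=E[Z\psi(x-\varepsilon Z)].$$
Split $N=N_1+N_2$ according to the event $\mathcal E_x=\{2\kappa\varepsilon|Z|<u(x)\}$ and its complement.

By symmetry, $N_1(x)=E[Z\{\psi(x-\varepsilon Z)-\psi(x)\}1_{\mathcal E_x}]$. Hence
$$|N_1(x)|\le3\kappa\varepsilon u(x)\,E[|Z|^21_{\mathcal E_x}]\le3\kappa\varepsilon u(x)\,p\sigma^2\Pr(\mathcal E_x),\qquad M(x)\ge\tfrac14u(x)^2\Pr(\mathcal E_x).$$
So $\varepsilon^{-2}|N_1|^2/M$ is uniformly bounded and vanishes where $u=0$. Where $u>0$, we have $N_1/\varepsilon\to-\sigma^2\nabla\psi$ and $M\to\psi$. Bounded convergence gives
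$$m^2\int|N_1|^2/M\to4\sigma^4\int|\nabla u|^2 .$$

Outside $\mathcal E_x$ we have $u(x-\varepsilon Z)\le3\kappa\varepsilon|Z|$. Also $\int u^2\,1\{u\le s\}\le c\min(1,s^3)$, because $u\in\mathcal U$. The Cauchy–Schwarz inequality and Fubini's theorem give
$$\int|N_2|^2/M\le c'E\big[|Z|^2\min(1,|Z|^3/m^3)\big].$$
If $t^4Q(t)\to0$, then $E[|Z|^21\{|Z|>m\}]=o(m^{-2})$ and $E[|Z|^51\{|Z|\le m\}]=o(m)$, so this bound is $o(m^{-2})$. If $t^4Q(t)$ is bounded, it is $O(m^{-2})$. The triangle inequality in $L^2(dx/M)$ gives both assertions. ∎

**PROOF OF THEOREM 4.** Rescale to $a=1$ and translate the interval to $[0,b]$, with $b\ge2$. Let $d=\operatorname{dist}(b,\mathbb Z)$. By Theorem 1 we may assume $d>0$. Extend $k(t)=tf(t)$ by zero outside $(0,1)$. Then $k$ is Lipschitz and $k(t)=k(1-t)$ on $\mathbb R$. The constants $c_i$ below are positive and depend only on $f$.

*Upper bound.* Let $N\ge2$ be an integer nearest to $b$, and put $s=b/N$, so that $|s-1|=d/N\le1/4$. For the uniform prior on $\{0,s,\dots,Ns\}$,
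$$J=\frac1{N+1}\int\frac{n(x)^2}{M(x)}\,dx,\qquad M(x)=\sum_jf(|x-js|),\quad n(x)=\sum_j(js-P(x))f(|x-js|).$$
At $x=js+t\in(0,b)$, with $0<t<s$, the two adjacent atoms contribute $k(s-t)-k(t)=k(s-t)-k(1-t)$ to $n(x)$. At most two other atoms contribute, both from distance at least $s$. Thus $|n(x)|\le c_1|s-1|$, while $M(x)\ge f(5/8)>0$.

Outside $[0,b]$, $n$ vanishes except within $|s-1|$ of an endpoint, where the same bounds hold. Hence $\Delta^*(m)\le J\le c_2d^2/b^2$.

*Lower bound.* Let $\tilde k$ be the 1-periodic extension of $k$ from $[0,1]$. It is even and Lipschitz, and it vanishes only at the integers. Put
$$\omega(d)^2=\int_0^1\{\tilde k(x-d)-\tilde k(x)\}^2dx.$$
The function $\omega$ is continuous and positive on $(0,1/2]$, and $\omega(d)/d\to\|k'\|_2>0$ as $d\to0$. Therefore $q:=\omega(d)^2/(2d)\asymp d$. Define
$$G_0(x)=\frac{\tilde k(x-b)-\tilde k(x)}d,\qquad\ell(\theta)=\int_0^bG_0(x)(\theta-x)f(|\theta-x|)\,dx .$$
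The function $G_0$ is bounded uniformly in $b$, and $G_0(b-x)=-G_0(x)$. We have $\ell(0)=q$, and $\ell$ is Lipschitz with some constant $c_3$.

Periodicity of $G_0$ and symmetry of $k$ give
$$\int_0^1\{G_0(\theta-t)-G_0(\theta+t)\}k(t)\,dt=0\quad\text{for all }\theta.$$
So the integral defining $\ell$ would vanish if taken over the whole line. It follows that $|\ell(\theta)|\le c_4\Pr(Z>\theta)$ for $0\le\theta\le b/2$.

Now let
$$g(x)=G_0(x)1_{[0,b]}(x)+A\big(1\{x<0\}-1\{x>b\}\big)-\frac qb\Big(P(x)-\frac b2\Big).$$
For $0\le\theta\le b/2$ we have $X\le b$. Hence $E(P(X)-\theta)^2\ge\sigma^2/2$ and $0\le E(P(X)-\theta)\le\Pr(Z>\theta)$, which gives
$$L_g(\theta)\ge\Big[\ell(\theta)+\Big(A\theta-\frac q2\Big)\Pr(Z>\theta)\Big]+\frac{q\sigma^2}{2b}.$$
The square bracket is nonnegative for a large $A$ depending only on $f$. For $\theta\le1/2$, this follows from $\ell(\theta)\ge q-c_3\theta$ and $\Pr(Z>1/2)>0$. For $\theta\ge1/2$, it follows from $|\ell(\theta)|\le c_4\Pr(Z>\theta)$.

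By symmetry, $L_g\ge q\sigma^2/(2b)$ on all of $[0,b]$. Since $|g|\le c_5$, applying (2.2) to $P+\varepsilon g$ with $\varepsilon=q\sigma^2/(2bc_5^2)$ gives
$$\Delta^*(m)\ge\frac{q^2\sigma^4}{4b^2c_5^2}\ge c_6\,\frac{d^2}{b^2}.\qquad∎$$
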